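# Stable Simulation of Discrete Neural Networks by Symmetric Networks of Non-Monotone Neurons

Claude

*Autonomous unpublished manuscript*

**Abstract**

Discrete recurrent neural networks can be simulated by analog ones in real time and in spite of small errors, and symmetric networks can be simulated by symmetric ones. Symmetry is usually regarded as a restriction, since it brings an energy function. We ask for which activation functions a symmetric analog network can simulate an *asymmetric* discrete one for an unlimited time, using parallel updates and an affine readout. For continuous functions of subquadratic growth, we prove that this is always possible if and only if the function is not monotone. For GELU and SiLU, $6n+6$ neurons simulate any $n$ discrete neurons. For a function which approaches two different limits fast enough and overshoots one of them, $3n+6$ neurons suffice. Without overshoot, showing a cycle of length at least three by excitations of magnitude $K$ takes $\Theta(K)$ non-monotone neurons. As a consequence, symmetric GELU networks stably accept exactly the regular languages. We also prove that symmetric ReLU networks stably accept exactly the Hopfield languages.

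**Keywords:** simulation, symmetric neural network, non-monotone activation function, stability, Hopfield language

## 1 Introduction

Finite discrete recurrent networks have the power of finite automata. Analog networks with bounded states have no more power once they must tolerate a small error in every step [9]. Conversely, Šíma [17] simulated every discrete network, stably and step per step, by an analog network of the same size. Related constructions appear in [2, 9]. Two features of his theorem matter here. It preserves the symmetry of weights, and it requires only that the activation function have different finite limits at $\pm\infty$. In particular, the function need not be monotone.

Symmetric networks are known to be weaker than general ones. Under a constant input, a parallel symmetric discrete network ends in a cycle of length at most two [4]. A similar energy argument applies to analog networks with increasing activation functions [7, 10]. Accordingly, symmetric discrete networks accept only a proper subclass of the regular languages, the *Hopfield languages* [19], and the symmetric acceptors in [17] are obtained only for this subclass.

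The known symmetric simulations of asymmetric discrete networks respect this limitation. They reproduce *convergent* computations, with a quadratic number of neurons [13] or with $6n+2$ neurons and a fourfold slowdown [18]. Unending computations have been achieved by supplying an external clock [18]. Non-monotone neurons have been studied for other purposes, such as improving associative memories [11] or producing chaos by a discontinuous activation function [14].

We ask whether the limitation really holds for all the functions admitted in [17], and what it costs to overcome it. We consider fully parallel updates and continuous activation functions $\sigma$. The tolerated error may depend on the network, as in [17]. Our results are as follows.

- If $\sigma(u)=o(u^2)$, then symmetric networks stably simulate all discrete networks in real time exactly when $\sigma$ is not monotone (Theorem 1).
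- Suppose that $\sigma$ has a finite limit at $-\infty$, approaches it fast enough, dips below it somewhere, and stays a fixed distance above it near $+\infty$. Then any stable simulation can be made symmetric by tripling its size and adding six neurons (Theorem 2). No slowdown, external clock, or convergence assumption is needed. This covers GELU, SiLU and Mish.
- Suppose that a non-monotone $\sigma$ approaches two different limits fast enough, and that bits are to be shown by saturated neurons, as in [17]. Then the size can always be kept independent of the depth of saturation exactly when $\sigma$ overshoots a limit. Otherwise we determine its order of growth (Theorem 3).
- We identify the stably accepted languages for the non-monotone functions of Theorem 1, and for all non-constant monotone functions bounded on at least one side (Theorem 4).

Several ideas are borrowed. Doubling the variables to give arbitrary dynamics a potential goes back to Bateman [1] and has recently been applied to non-reciprocal systems [15, 16]. Networks with tied weights and adjustable activation functions approximate gradients in [3], and our smoothing argument follows [8]. Three-phase clocking was used to direct signals through symmetric couplings in parametron computers [5]. Lemma 1 is a form of the energy identity of [7, 10]. Our task is to realize these ideas stably with a single prescribed activation function and to generate the clock inside the network.

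## 2 Symmetric Network Simulation

Throughout, $\sigma:\Re\to\Re$ is continuous and acts on vectors coordinatewise. We write $\|\cdot\|$ for the maximum norm and the induced matrix norm.

A *$\sigma$-network* of size $N$ is given by an $N\times N$ weight matrix $W$, input weights $V$, biases $b$, and an initial *excitation* $u(0)$. It is *symmetric* if $W=W^T$. Its inputs $x(t)$ range over a bounded set, by default $\{0,1\}^d$, and are not counted in the size. A *$\delta$-run* is any sequence of *states* $y(t)$ satisfying

$$y(t)=\sigma(u(t))+e(t),\quad \|e(t)\|\le\delta,\qquad u(t+1)=Wy(t)+Vx(t)+b. \tag{1}$$

The network is *$\delta$-bounded* if the states of all its $\delta$-runs lie in one bounded set. If this holds with $\delta>0$, uniform continuity provides a *tolerance* $\gamma>0$ such that

$$\|\sigma(u+h)-\sigma(u)\|\le\delta/4\quad\text{whenever } \|h\|\le\gamma \text{ and } u \text{ occurs in a $\delta$-run.} \tag{2}$$

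Replacing $\sigma(u)$ by $p\,\sigma(\pm u)+q$ with $p\neq0$ amounts to a change of variables in (1) which preserves size and symmetry. We use this freely to normalize $\sigma$.

A *discrete network* of size $n$ starts in $s(0)\in\{0,1\}^n$ and computes

$$s(t+1)=H(As(t)+Bx(t)+c), \tag{3}$$

where $H(u)=1$ for $u\ge0$ and $H(u)=0$ otherwise. The matrix $A$ is arbitrary. A $\sigma$-network *stably simulates* (3) if, for some $\delta>0$, it is $\delta$-bounded and has an affine *readout* $\rho$ with $\|\rho(y(t))-s(t)\|\le1/4$ for all inputs, all $\delta$-runs, and all $t$.

An important example is the *ring*. It has three neurons and no inputs, and $s_j(t)=1$ exactly when $j\equiv t\pmod 3$.

We need two lemmas. The first describes what symmetry implies for any $\sigma$. Put

$$S(u)=\int_0^u\sigma,\qquad D(u,u')=S(u')-S(u)-\sigma(u)(u'-u)=\int_u^{u'}(\sigma(r)-\sigma(u))\,dr. \tag{4}$$

**Lemma 1** *Consider a bounded $0$-run of a symmetric network with $x(t+2)=x(t)$ for all large $t$. Then the sums*

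$$\sum_{t\le T}\sum_{i=1}^N D(u_i(t),u_i(t+2)) \tag{5}$$

*are bounded independently of $T$. If $\sigma$ is monotone, then $y(t+2)-y(t)\to0$.*

**Proof:** For large $t$ we have $u(t+2)-u(t)=W(y(t+1)-y(t-1))$. Put $Q(t)=y(t)^TWy(t+1)$. By symmetry, the inner sum in (5) equals

$$\sum_i\bigl(S(u_i(t+2))-S(u_i(t))\bigr)-Q(t)+Q(t-1).$$

This telescopes, and all the quantities involved are bounded.

If $\sigma$ is monotone, then $D$ does not change sign, so the terms of (5) tend to zero. Moreover, $D$ is continuous and vanishes only if $\sigma(u)=\sigma(u')$. The last assertion follows by compactness. □

The second lemma concerns sums in which each neuron's output weight has the same sign as its input weight.

**Lemma 2** *Let $\sigma$ be non-monotone and $\sigma(u)=o(u^2)$ as $|u|\to\infty$. On any compact interval, every polynomial is a uniform limit of functions*

$$h+\sum_j\lambda_j\alpha_j\,\sigma(\alpha_ju+\beta_j),\qquad \lambda_j\ge0,\quad h,\alpha_j,\beta_j\in\Re. \tag{6}$$

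**Proof:** The closure $\mathcal C$ of the functions (6) is a convex cone containing all constants. Let $\tau$ be the convolution of $\sigma$ with a smooth probability density whose compact support is so small that $\tau$ is not monotone. Then $\tau(u)=o(u^2)$, and Riemann sums show that $\alpha\tau(\alpha u+\beta)\in\mathcal C$ for all $\alpha,\beta$.

The function $\tau$ is not a polynomial, since it would then be affine. Thus none of its derivatives vanishes identically. Moreover, $\tau^{(k)}$ takes both signs for every odd $k$. For $k=1$ this is non-monotonicity. If it failed for some $k\ge3$, then $\tau^{(k-1)}$ would be monotone and not identically zero, hence bounded away from zero on a half-line. Integrating $k-1\ge2$ times would contradict $\tau(u)=o(u^2)$.

Suppose that $\mathcal C$ contains all polynomials of degree less than $k$. Then it contains

$$\frac{\alpha}{|\alpha|^{k+1}}\Bigl(\tau(\alpha u+\beta)-\sum_{j<k}\frac{\tau^{(j)}(\beta)}{j!}(\alpha u)^j\Bigr),$$

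and also the limits $(\pm1)^{k+1}\tau^{(k)}(\beta)u^k/k!$ as $\alpha\to0^\pm$. Both signs are available, by the choice of $\beta$ for odd $k$ and by the sign of $\alpha$ for even $k$. Hence $\pm u^k\in\mathcal C$, which completes the induction. □

We can now say when a symmetric simulation exists.

**Theorem 1** *Let $\sigma$ be continuous and $\sigma(u)=o(u^2)$ as $|u|\to\infty$. Every discrete network is stably simulated by a symmetric $\sigma$-network if and only if $\sigma$ is not monotone.*

**Proof:** A simulation of the ring satisfies $\|\rho(y(t+2))-\rho(y(t))\|\ge1/2$ for all $t$. By Lemma 1, this is impossible for a symmetric network with monotone $\sigma$.

Let $\sigma$ be non-monotone. We simulate an arbitrary rule $s(t+1)=f(s(t),x(t))$ on binary vectors. Choose a smooth map $F:\Re^n\times\Re^d\to\Re^n$ which equals $f(s,x)$ within distance $1/3$ of each binary point $(s,x)$. Let it also equal $s(0)$ within distance $1/3$ of $(p^*,0)$, where $p^*=(2,\ldots,2)$.

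For $v=(p,q)\in\Re^{2n}$ put $\Phi(v,x)=q^TF(p,x)$, and let $J$ be the symmetric matrix exchanging $p$ and $q$. Wherever $F$ is locally constant,

$$J\nabla_v\Phi(v,x)=(F(p,x),0). \tag{7}$$

Approximate $\Phi$, together with its first derivatives, by a polynomial on the cube $[-3,3]^{2n+d}$. Powers of linear forms span all polynomials, so this polynomial has the form $\sum_i\phi_i(a_i^Tv+a_i'^Tx)$ with univariate polynomials $\phi_i$. Its gradient in $v$ is $\sum_ia_i\phi_i'(a_i^Tv+a_i'^Tx)$.

Apply Lemma 2 to each $\phi_i'$. We may take all coefficients $\lambda_j$ to be rational with a common denominator $1/\lambda$. By repeating terms, we make them all equal to $\lambda$. This gives, on the cube,

$$\bigl\|h+\lambda E^T\sigma(Ev+Vx+\beta)-\nabla_v\Phi(v,x)\bigr\|\le1/8, \tag{8}$$

where $h$ and $\beta$ are vectors, and the rows of $E$ and $V$ are the vectors $\alpha_ja_i$ and $\alpha_ja_i'$, respectively.

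Define the network by

$$v(t)=J(h+\lambda E^Ty(t)),\qquad u(t+1)=Ev(t)+Vx(t)+\beta,\qquad u(0)=E(p^*,0)+\beta.$$

Its weight matrix $\lambda EJE^T$ is symmetric. Choose $\delta>0$ with $\lambda\|E^T\|\delta\le1/8$. By (7), (8) and induction, every $\delta$-run satisfies $\|v(t)-(s(t),0)\|\le1/4$. Hence the excitations and states are bounded, and the first half of $v(t)$ is the required readout. □

The growth condition cannot be relaxed to $O(u^2)$. For $\sigma(u)=u^2$, the readout at time 1 is a quadratic polynomial in $x(0)$. Such a polynomial cannot approximate the conjunction of sufficiently many bits within $1/4$ [12].

## 3 Clock Simulation

Theorem 1 gives no bound on the size. To obtain one, we use non-monotonicity only in a clock which drives the rest of the network. In this section we assume

$$\lim_{u\to-\infty}\sigma(u)=0,\qquad \liminf_{u\to+\infty}\sigma(u)\ge1. \tag{9}$$

After normalization, this includes the continuous functions of [17] as well as ReLU and its usual smooth variants. Fix a non-increasing function $\kappa(\varepsilon)>0$ such that $|\sigma(u)|\le\varepsilon$ for $u\le-\kappa(\varepsilon)$, and $\sigma(u)\ge1-\varepsilon$ for $u\ge\kappa(\varepsilon)$. Indices of clock neurons and layers are taken modulo 3.

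A neuron *shows* the bit 1 *with strength $K$* if its excitation is at least $K$. It shows the bit 0 with strength $K$ if its excitation is at most $-K$.

A *clock of strength $K$* is a symmetric $\sigma$-network with three distinguished neurons $Z_0,Z_1,Z_2$ and three inputs from $[-K,K]$, called *loads*. The $j$th load is simply added to the excitation of $Z_j$. For some $\delta>0$, the network must be $\delta$-bounded, and in every $\delta$-run the neurons $Z_j$ must show the state of the ring with strength $K$ at all times.

**Lemma 3** *Assume (9) and let $K\ge1$.*

*(a) If $\sigma$ takes a negative value and $\sigma(u)=o(1/|u|)$ as $u\to-\infty$, then there is a clock of strength $K$ with six neurons.*

*(b) If $\sigma$ is bounded and non-monotone, then there is a clock of strength $K$ with $O(K)$ neurons.*

**Proof:** (a) Let $\sigma(u_0)=-\mu<0$. Take a large $L\ge5K/\mu$ and put $\delta=L^{-2}$. The neurons $Z_j$ have bias $-2\mu L$, and three further neurons $P_j$ have bias $u_0$. The only edges join $P_j$ to $Z_{j+1}$ with weight $-L$ and to $Z_{j+2}$ with weight $-3L$. We claim that at every time $t$:

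1. the neurons $Z_j$ show the state of the ring with strength $3\mu L/5\ge K$;
2. the state of $P_{t-1}$ is within $\mu/20$ of $-\mu$, and the states of the other two $P_j$ are within $\mu/20$ of $0$.

The initial excitations can be chosen so that this holds for $t=0$. Assume that it holds at time $t$.

By the second property, the next excitations of $Z_{t+1},Z_t,Z_{t-1}$ are approximately $\mu L,-\mu L,-2\mu L$, respectively. The error, including the load, is at most $4L\cdot\mu/20+K\le2\mu L/5$. This gives the first property at time $t+1$.

By the first property and the tail assumption, the states of $Z_{t+1}$ and $Z_{t+2}$ at time $t$ are $o(1/L)$ as $L\to\infty$, uniformly over times and runs. The state of $Z_t$ is at least $1/2$. Since $P_t$ is not joined to $Z_t$, its next excitation is $u_0+o(1)$. The next excitations of the other two $P_j$ are at most $u_0-L/2+o(1)$. For large $L$, continuity and (9) give the second property at time $t+1$.

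The states of the $P_j$ and the excitations of the $Z_j$ stay bounded, so the network is $\delta$-bounded.

(b) By Theorem 1, some symmetric network stably simulates the ring, with error $\delta$, tolerance $\gamma$, and readout $\rho$. Take $R$ copies of it, with states $y^1,\ldots,y^R$. Add neurons $Z_j$ with the appropriate initial excitations $\pm K$. Apart from the load, let the excitation of $Z_j$ at time $t+1$ be

$$\theta\sum_{r=1}^R\bigl(\rho_{j-1}(y^r(t))-\tfrac12\bigr), \tag{10}$$

and make the new edges symmetric.

Since $\sigma$ is bounded, there is a $\theta>0$, independent of $R$ and $K$, for which the $Z_j$ change each excitation in each copy by at most $\gamma$. By (2), every copy then performs a $\delta$-run during any $\delta/2$-run of the whole network. Thus (10) has the correct sign and magnitude at least $R\theta/4$. It suffices to take $R=\lceil8K/\theta\rceil$. □

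We now attach the clock to three copies of a network, joined in a cycle. Only one copy is active at a time, and the signal sent backwards reaches a copy which the clock keeps silent.

**Lemma 4** *Assume (9). Let $\mathcal N$ be a $\delta$-bounded $\sigma$-network (1) of size $n$, where $0<\delta\le1$. Let $C$ bound the norms of its states, let $\gamma$ be a tolerance, and let $\omega>0$ bound $\|W\|$, $\|W^T\|$ and all $\|Vx+b\|$. Put*

$$\varepsilon=\min\Bigl(\frac\delta4,\frac{\gamma}{6\omega}\Bigr),\quad M=2\omega(C+4)+2\kappa\Bigl(\frac\varepsilon2\Bigr),\quad \varepsilon'=\min\Bigl(\frac14,\frac{\gamma}{4M}\Bigr),\quad K^*=\max\Bigl(1,\,Mn(C+3),\,\kappa\Bigl(\frac{\varepsilon'}2\Bigr)\Bigr). \tag{11}$$

*Any clock of strength $K^*$ can be extended by three layers of $n$ neurons to a symmetric network with the inputs of $\mathcal N$ and the following property. For some $\delta'>0$ it is $\delta'$-bounded, and in each of its $\delta'$-runs the sum $Y=y_0+y_1+y_2$ of the layer states is a $\delta$-run of $\mathcal N$.*

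**Proof:** Write $z_j$ for the state of $Z_j$. Layer $j$ receives the excitation

$$u_j(t+1)=Wy_{j-1}(t)+W^Ty_{j+1}(t)+Vx(t)+b-M\bigl(z_j(t)+z_{j+1}(t)\bigr)\mathbf 1, \tag{12}$$

and $Z_j$ receives the load $-M\mathbf 1^T(y_j(t)+y_{j-1}(t))$. These weights are symmetric. Layer 0 starts with the initial excitation of $\mathcal N$, and the other layers start with $-\kappa(\varepsilon/2)\mathbf 1$. Choose a positive $\delta'\le\min(\varepsilon,\varepsilon')/2$ which is admissible for the clock.

We prove three statements by induction on $t$:

- $Y(0),\ldots,Y(t)$ begins a $\delta$-run of $\mathcal N$;
- $\|y_j(t)\|\le\varepsilon$ for $j\not\equiv t$;
- all loads before time $t$ lie in $[-K^*,K^*]$.

They hold for $t=0$. Assume them at time $t$. Then $\|y_t(t)\|\le C+2$, so the loads at time $t$ have magnitude at most $Mn(C+3)\le K^*$. The clock has worked correctly so far, whence $z_t(t)\ge3/4$ and $|z_j(t)|\le\varepsilon'\le1/4$ for $j\not\equiv t$.

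For $j\equiv t$ and $j\equiv t+2$, the last term of (12) contains $z_t(t)$. Every coordinate of $u_j(t+1)$ is therefore at most $\omega(C+4)-M/2=-\kappa(\varepsilon/2)$. Hence $\|y_j(t+1)\|\le\varepsilon$.

For $j\equiv t+1$, the excitation (12) differs from $U=WY(t)+Vx(t)+b$ by at most $3\omega\varepsilon+2M\varepsilon'\le\gamma$. By (2),

$$\|Y(t+1)-\sigma(U)\|\le\delta/4+\delta'+2\varepsilon\le\delta.$$

This completes the induction, which also shows that all states are bounded. □

## 4 Linear-Size Simulation

We first restate the construction of [17] in the form we need. Let $\sigma$ have limits $0$ at $-\infty$ and $1$ at $+\infty$. After shifting $c$ and rescaling (3), every coordinate of $As+Bx+c$ has magnitude at least 4 for all binary $s,x$. Fix $0<\delta\le1/8$ with $2\delta\|A\|\le1$. Fix $G_0\ge1$ such that $|\sigma(u)-H(u)|\le\delta/8$ for $|u|\ge G_0$.

For $G\ge G_0$, define the network $\mathcal N_G$ by

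$$u(0)=2G(2s(0)-\mathbf 1),\qquad u(t+1)=G(Ay(t)+Bx(t)+c)+g(t), \tag{13}$$

where $g(t)\in[-G,G]^n$ is an auxiliary input. By induction, in every $\delta$-run the neurons show $s(t)$ with strength $2G$, and

$$\|y(t)-s(t)\|\le2\delta. \tag{14}$$

Thus $\mathcal N_G$ stably simulates (3) whatever $g$ is, and $\gamma=G$ is a tolerance.

**Theorem 2** *Let $\sigma$ be continuous, satisfy (9), take a negative value, and be $o(1/|u|)$ as $u\to-\infty$. Any stable simulation by a $\sigma$-network of size $N$ can be replaced by a stable simulation by a symmetric $\sigma$-network of size $3N+6$. In particular, every discrete network of size $n$, with arbitrary weights, is stably simulated by a symmetric $\sigma$-network of size*

*(a) $3n+6$, if $\sigma(u)\to1$ as $u\to+\infty$;*

*(b) $6n+6$, if $\sigma(u)-u\to0$ as $u\to+\infty$.*

**Proof:** Combine Lemma 4 with Lemma 3(a), and apply the original readout to $Y$. For (a), start from $\mathcal N_G$ with $g=0$.

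For (b), the function $\tilde\sigma(u)=\sigma(u+1)-\sigma(u)$ has limits 0 and 1. Build $\mathcal N_G$ for $\tilde\sigma$, again with $g=0$, and replace each neuron by two $\sigma$-neurons whose states are subtracted. In any $\delta/2$-run the differences form a $\delta$-run of $\mathcal N_G$, so the excitations and states are bounded. This is a stable simulation of size $2n$. □

Part (b) applies to SiLU, $u/(1+e^{-u})$, to Mish, $u\tanh\ln(1+e^u)$, and to GELU, which is $u$ times the standard normal distribution function.

In [17], each bit is held by one fixed neuron, which can be driven arbitrarily far into saturation without changing the network size. We now impose the same requirement. For a given discrete network of size $n$, let $N(K)$ be the least size of a symmetric stable simulation in which $n$ fixed neurons show $s(t)$ with strength $K$ throughout every $\delta$-run.

**Theorem 3** *Let $\sigma$ be continuous and non-monotone, with $\sigma(u)-H(u)=O(|u|^{-1-\eta})$ as $|u|\to\infty$ for some $\eta>0$. Fix a discrete network of size $n$.*

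*(a) If $\sigma$ takes a value outside $[0,1]$, then $N(K)\le4n+6$ for every $K\ge1$.*

*(b) If $0\le\sigma\le1$, then $N(K)=O(K)$ as $K\to\infty$. If, moreover, the discrete network enters a cycle of length at least three under some constant input, then $N(K)=\Theta(K)$. The constants may depend on $\sigma$ and on the network.*

**Proof:** We begin with the upper bounds. In (a) we may assume that $\sigma$ takes a negative value. Otherwise we pass to $1-\sigma(-u)$, which reverses all excitations, and simulate the discrete network with states $\mathbf 1-s(t)$.

Put $G=\max(G_0,\,K\|A^T\|(\sup|\sigma|+1))$ and apply Lemma 4 to $\mathcal N_G$. Add $n$ neurons with states $w(t)$, initial excitation $K(2s(0)-\mathbf 1)$, and subsequent excitations

$$K(AY(t)+Bx(t)+c).$$

By symmetry, they add $KA^Tw(t)$ to the excitation of each layer. This vector has norm at most $G$, so it can serve as the auxiliary input $g(t)$. Hence $Y$ satisfies (14), and the new neurons show $s(t)$ with strength $K$. The network has $4n$ neurons besides the clock, so Lemma 3(a) proves (a).

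In (b), the parameters $n$ and $\delta$ are fixed, and we may take $C=2$, $\gamma=G$, and $\omega$ a constant multiple of $G$. In (11), $\varepsilon$ is then constant, $M=O(G)$, and $\varepsilon'$ is bounded away from zero. Thus $K^*=O(G)=O(K)$, and Lemma 3(b) gives $N(K)=O(K)$.

For the lower bound, let

$$I=\int|\sigma-H|,\qquad C_0=\sup_u|u|\,|\sigma(u)-H(u)|,\qquad \Gamma=2I+C_0.$$

These constants are finite. Both $S(u)$ and $u\sigma(u)$ are close to $\max(u,0)$, within $I$ and $C_0$, respectively. Therefore (4) gives

$$D(u,u')\ge\max(u',0)-u'\sigma(u)-\Gamma. \tag{15}$$

Since $0\le\sigma\le1$, the right-hand side is always at least $-\Gamma$. If $u$ and $u'$ show different bits with strength $K\ge2C_0$, then $|\sigma(u)-H(u)|\le1/2$, and the right-hand side is at least $K/2-\Gamma$.

On a cycle of length at least three, $s(t+2)\ne s(t)$ at every step. In the corresponding $0$-run of a simulation of size $N$, the inner sum of (5) is thus at least $K/2-\Gamma N$ for all large $t$. Lemma 1 forces $N\ge K/(2\Gamma)$. □

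For example, let $\sigma_S$ be the logistic sigmoid and put

$$\sigma(u)=\sigma_S(u+4)-\sigma_S(u)+\sigma_S(u-4).$$

This function has values in $(0,1)$, decreases near zero, and satisfies $|\sigma(u)-H(u)|=\Theta(e^{-|u|})$. Representing bits within $\varepsilon$ of the limits therefore corresponds to strength $\ln(1/\varepsilon)\pm O(1)$. A symmetric simulation of the ring with this precision takes $\Theta(\ln(1/\varepsilon))$ neurons. The logarithm which appears in the weights in [17] thus appears here in the size. The derivative of SiLU, in contrast, overshoots its limits, and 18 neurons suffice for every precision.

The lower bound concerns only this saturated representation. We do not know whether linear size is possible without overshoot when arbitrary affine readouts are allowed, or whether the factor 3 in Theorem 2 is optimal.

## 5 Finite Automaton Simulation

A network with one binary input *stably accepts* $L\subseteq\{0,1\}^*$ if it is $\delta$-bounded for some $\delta>0$ and has a delay $\ell\ge0$ and an affine form $\rho$ with the following property. In every $\delta$-run whose input begins with $w0^\ell$, we have $\rho(y(|w|+\ell))>0$ exactly when $w\in L$.

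We take the characterization from [19] as our definition of a *Hopfield language*. It is a regular language $L$ such that, for all words $v,v'$ and every two-letter word $z$, the membership of $vz^kv'$ in $L$ is eventually independent of $k$. For instance, the words whose length is divisible by three do not form a Hopfield language.

**Theorem 4** *Let $\sigma$ be continuous.*

*(a) If $\sigma$ is non-monotone and $\sigma(u)=o(u^2)$, then symmetric $\sigma$-networks stably accept exactly the regular languages.*

*(b) If $\sigma$ is monotone, then they stably accept only Hopfield languages. They accept all of these if $\sigma$ is also non-constant and bounded from below or from above.*

**Proof:** Rounding each state to a grid of mesh $\delta$ produces a $\delta$-run within a finite set. Hence every stably accepted language is regular (cf. [9]). For the converse in (a), apply the construction of Theorem 1 to a binary encoding of an automaton in which one bit marks the accepting states.

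Let $\sigma$ be monotone, and let $y_k$ be the state of the $0$-run after reading $vz^k$. By Lemma 1, $\|y_{k+1}-y_k\|\le\delta$ for all large $k$. On the input $vz^kv'0^\ell$, a single admissible error replaces $y_k$ by $y_{k+1}$. The resulting $\delta$-run ends in the same state as the $0$-run on $vz^{k+1}v'0^\ell$. The two words therefore get the same verdict, so the language is a Hopfield language.

It remains to construct an acceptor for a Hopfield language $L$. Under the additional assumptions of (b), we may normalize $\sigma$ to be non-decreasing and to satisfy (9). Then $\sigma\ge0$.

Let the minimal automaton of $L$ have $m$ states and initial state $q_0$. All its states are reachable, and finitely many suffixes distinguish them. So for each state $q$ and two-letter word $z$, the sequence $qz^k$ is eventually constant. Being an orbit in a set of size $m$, it satisfies

$$qz^{m+1}=qz^m. \tag{16}$$

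Put $T=2m+2$. A *configuration* is a pair $(q,w)$ of a state and a *window* $w\in\{0,1\}^T$. Its *$a$-successor* is $(qa,w_2\cdots w_Ta)$. We keep only the configurations reachable from $(q_0,0^{T-1}1)$, and call two of them *adjacent* if one is a successor of the other.

We claim that the $a$-successor of a configuration $\pi$ is the only configuration adjacent to $\pi$ with that window. The other successor of $\pi$ has a different last letter. Suppose, then, that $\pi$ is the $a'$-successor of $(q',w')$ and that $w'$ is the window in question. The word $w'a'a$ ends with $w'$, so $w'=(a'a)^{m+1}$. This word does not contain $001$, so at most two of its letters come from the initial window. Hence $q'$ was reached by an input ending with $(a'a)^m$. By (16), $q'a'a=q'$, so $(q',w')$ is the $a$-successor of $\pi$. This proves the claim.

The network is arranged in levels. Level 0 consists of the input values $r_{0,1}=x(t)$ and $r_{0,0}=1-x(t)$. For $0<k<T$, level $k$ has two neurons $r_{k,a}$, meant to be on when $x(t-k)=a$. The initial window supplies the letters at negative times. Level $T$ has one neuron for each configuration, meant to be on when that configuration is the current one.

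Each neuron of level $k\ge1$ has bias $M_k/2$ and initial excitation $\pm M_k/2$, according to its intended value. The edges are as follows.

- The neuron $r_{k,a}$ is joined to $r_{k-1,1-a}$ with weight $-M_k$.
- The neuron $(q,w)$ is joined with weight $-M_T$ to each $r_{k,a}$ with $0\le k<T$ and $a\ne w_{T-k}$. It is joined with the same weight to each configuration not adjacent to it, possibly including itself.

Let $N$ count all units, including level 0. Call a unit *on* if its state is at least $3/4$, and *off* if its state is at most $1/(4N)$. Once the $M_k$ are chosen, take $0<\delta\le1/(8N)$ with $\delta N\max_kM_k\le1$. All states are at least $-\delta$ and all edge weights are negative. Thus the states in level $k$ never exceed $\sigma(M_k/2+1)+1$. Consequently, the contribution of higher levels to an excitation in level $k$ is bounded in terms of $N$ and $M_{k+1},\ldots,M_T$ alone.

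Suppose that all units are on or off as intended at time $t$, and disregard higher levels for the moment. A neuron of level $k$ which should be on at time $t+1$ has only off neighbours, so its excitation is at least $M_k/4$. A neuron which should be off has an on neighbour; in level $T$ this follows from the claim. Its excitation is at most $-M_k/4+1$.

Choose $M_T,M_{T-1},\ldots,M_1$, in this order, so large that these excitations keep their signs and have magnitude at least $\kappa(1/(8N))$ when the higher levels are included. By induction, all units then behave as intended at all times. The sum of the states of the accepting configurations, minus $1/2$, is a readout for $L$ with $\ell=0$. □

Thus symmetric networks with ReLU, softplus or the logistic sigmoid stably accept exactly the Hopfield languages, while those with GELU or SiLU stably accept all regular languages. By Theorem 2, the known discrete acceptors carry over to symmetric GELU and SiLU networks with their input protocols and running times unchanged. This gives $O(\sqrt m)$ neurons for any deterministic automaton with $m$ states [6], and $O(n)$ neurons for any regular expression of length $n$ [19].
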